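\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{Good Codes Can Have $1/q$-Integral LP Pseudocodewords If and Only If $q$ Is Not a Power of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Axvig proved that the linear programming (LP) pseudocodewords of cycle codes are half-integral. Cycle codes of fixed positive rate, however, have at most logarithmic minimum distance. We show that half-integrality itself forces this weakness. Fix a power of two $q$. If a binary $[n,k,d]$ code has a parity-check matrix, of any density and any redundancy, whose LP pseudocodewords all lie in $\frac1q\Z^n$, then $k\le c_q\frac nd\ln\frac{12n}{d}$, where $c_q$ depends only on $q$. For every other positive integer $q$, we construct asymptotically good low-density parity-check codes whose LP pseudocodewords all lie in $\frac1q\Z^n$. In particular, the values $0,\frac13,\frac23,1$ suffice. These codes have small stopping sets, and we prove that at positive rate no fixed $q$ is compatible with linear stopping distance.
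\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a binary linear code $C$ of length $n$, with parity-check matrix $H$, is used on a memoryless channel. Maximum-likelihood decoding asks for a codeword minimizing $\boldsymbol\lambda^T\vv c$, where $\boldsymbol\lambda$ collects the log-likelihood ratios. The \emph{linear programming (LP) decoder} of Feldman, Wainwright, and Karger~\cite{FWK} solves instead the relaxation
\[
\begin{array}{rl}
\text{minimize} & \boldsymbol\lambda^T\vv f\\
\text{subject to} & \vv f\in\mc P(H),
\end{array}
\]
in which $\mc P(H)\subseteq[0,1]^n$ is the \emph{fundamental polytope}~\cite{FWK,VK}. Its possible outputs are the extreme points of $\mc P(H)$, called \emph{LP pseudocodewords}. The integral ones are the codewords, and the others account for the gap between the two decoders. We call the code, together with its matrix, \emph{$\frac1q$-integral} if every LP pseudocodeword lies in $\frac1q\Z^n$.

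The case $q=1$ is well understood. Using matroid decomposition theory, Kashyap~\cite{Kashyap} showed that codes with an integral fundamental polytope cannot be asymptotically good. Good codes must therefore have fractional pseudocodewords, and one may ask how simple these can be. Axvig~\cite{Axvig} proved that \emph{cycle codes}, whose parity-check matrices have column weight two, are half-integral, and Axvig and Dreher~\cite{AD} went on to describe their pseudocodewords completely. The paper~\cite{Axvig} closes by raising the question of pseudocodeword structure in other families. Other half-integral families do exist. For instance, a theorem of Padberg~\cite{Padberg} implies that the cut code of a complete graph is half-integral when the checks are the triangles through one vertex. Neither of these families is asymptotically good.

In this paper we determine, for every $q$, whether $\frac1q$-integral codes can be asymptotically good. The answer, Theorem~\ref{thm:main}, depends on the prime factors of $q$ and not on its size: such codes exist if and only if $q$ is not a power of two. Thus thirds are enough, while halves, quarters, and eighths are not.

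Both directions are proved in stronger forms. If $q$ is a power of two, Theorem~\ref{thm:dyadic} states that every $\frac1q$-integral $[n,k,d]$ code satisfies
\begin{equation}\label{eqn:bound}
k\le c_q\,\frac nd\,\ln\frac{12n}{d}.
\end{equation}
Nothing is assumed about the number of rows of $H$ or their weights. At fixed positive rate this gives $d=O(\log n)$, so cycle codes have the best minimum distance among all half-integral codes, up to a factor independent of the length. If $p\ge3$ is odd, Theorem~\ref{thm:odd} states that every code acquires a $\frac1p$-integral parity-check matrix once its coordinates are suitably repeated. For a low-density parity-check (LDPC) code, the length grows by a bounded factor and the new matrix is again sparse. The new matrix is a poor one for LP decoding, and some loss of this kind is unavoidable. Proposition~\ref{prop:stopping} shows that, at positive rate and for any fixed $q$, the LP decoder of a $\frac1q$-integral code cannot correct a constant fraction of worst-case errors.

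The special role of the prime two comes from Proposition~\ref{prop:odd}: a nonempty stopping set that contains no nonzero codeword always produces a pseudocodeword coordinate $1-\frac1m$ with $m\ge3$ odd. When $q$ is a power of two, we deduce that one fixed code cannot be obtained from a $\frac1q$-integral code by shortening and puncturing. Nelson and van Zwam~\cite{NvZ} showed that such an exclusion rules out good codes, contingent on the matroid structure theorem announced by Geelen, Gerards, and Whittle. We do not use that theorem. We reach~(\ref{eqn:bound}) by a counting argument whose first step, an application of Haussler's packing theorem to a matrix in systematic form, follows an idea of Davies, Hatzel, Knauer, McCarty, and Ueckerdt~\cite{DHKMU}.

The paper proceeds as follows. Section~\ref{sec:background} fixes terminology and states the standard results that we use. Section~\ref{sec:dyadic} treats powers of two. It begins with a technical lemma on projections, derives the exclusion just mentioned, and ends with Theorem~\ref{thm:dyadic}. Section~\ref{sec:odd} gives the construction for odd denominators, completes the proof of Theorem~\ref{thm:main}, and bounds the stopping distance. Section~\ref{sec:conclusion} lists the questions that remain.

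\section{Background}\label{sec:background}

\subsection{Background on Coding Theory}

As in~\cite{Axvig}, a \emph{code} is a subspace $C\subseteq\F_2^X$ together with a chosen parity-check matrix $H$, whose rows need not be independent. We identify a row with its support. The parameters $[n,k,d]$ are the length $|X|$, the dimension, and the minimum distance, and this notation presumes $k\ge1$. A sequence of codes with $n\to\infty$ is \emph{asymptotically good} if $k/n$ and $d/n$ are bounded away from zero. It is a sequence of \emph{LDPC codes} if the row and column weights of its matrices are bounded.

To \emph{shorten} a code at $Y\subseteq X$ is to delete the columns of $H$ indexed by $Y$. This retains the codewords that vanish on $Y$ and lowers the dimension by at most $|Y|$. A \emph{stopping set} is a subset of $X$ that meets no row in exactly one coordinate. The \emph{stopping distance} is the least size of a nonempty stopping set.

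A set $J\subseteq X$ is a \emph{recovery set} for $x\in X$ if $c_x=\sum_{y\in J}c_y$ in $\F_2$ for every $\vv c\in C$. In particular, $\{x\}$ is a recovery set for $x$. For a real vector $\vv w$ we write $w(J)=\sum_{y\in J}w_y$.

\subsection{Background on Polyhedra and Set Systems}

We use the following facts from~\cite{Schrijver}. A point of a polyhedron in $\R^n$ is extreme exactly when the constraints active there have rank $n$. An extreme point of a face is an extreme point of the polyhedron. Every extreme point of a projection of a polytope is the image of an extreme point.

A matrix is \emph{totally unimodular} if all of its square submatrices have determinant $0$ or $\pm1$.

\begin{theorem}[see \cite{Schrijver}, Chapter 19]\label{thm:tu}
Let $B$ be a $0/1$ matrix.
\begin{enumerate}[(a)]
\item If $B$ is totally unimodular, then every extreme point of $\{\vv y:\vv y\ge\vv 0,\ B\vv y\ge\vv 1\}$ is integral.
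\item If the rows of $B$ can be split into two classes, each consisting of pairwise disjoint rows, then $B$ is totally unimodular.
\item Appending a unit row or a unit column preserves total unimodularity.
\end{enumerate}
\end{theorem}

A family $V\subseteq\{0,1\}^n$ \emph{shatters} a set $Z$ of coordinates if every vector in $\{0,1\}^Z$ is the restriction of a member of $V$.

\begin{theorem}\label{thm:vc}
Let $z\ge2$, and suppose that $V\subseteq\{0,1\}^n$ shatters no set of $z$ coordinates.
\begin{enumerate}[(a)]
\item \emph{(Sauer~\cite{Sauer}, Shelah~\cite{Shelah})} $|V|\le\sum_{i<z}\binom ni\le(n+1)^{z-1}$.
\item \emph{(Haussler~\cite{Haussler})} If distinct members of $V$ have Hamming distance at least $\delta$, where $\delta$ is an integer with $1\le\delta\le n$, then $|V|\le ez(2en/\delta)^{z-1}\le(12n/\delta)^z$.
\end{enumerate}
\end{theorem}

\subsection{The Fundamental Polytope}

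Our theorems concern ordinary parity-check matrices, but the proofs pass through Tanner graphs with multiple edges. We therefore define the polytope for integer matrices.

\begin{defn}\label{defn:polytope}
Let $A$ be a matrix of nonnegative integers with columns indexed by $X$. Let $C(A)$ be the set of $\vv v\in\{0,1\}^X$ such that every entry of $A\vv v$ is even. Let $\mc P(A)$ be the set of $\vv f\in[0,1]^X$ such that
\begin{equation}\label{eqn:constraint}
\sum_{x\in X}a_x\,|f_x-v_x|\ge1
\end{equation}
for every row $\vv a$ of $A$ and every $\vv v\in\{0,1\}^X$ with $\vv a^T\vv v$ odd.
\end{defn}

These constraints are linear, because $|f_x-v_x|$ equals $f_x$ or $1-f_x$ according to the value of $v_x$. For a $0/1$ matrix $H$ they are the odd-subset inequalities of~\cite{FWK}, so $\mc P(H)$ is the usual fundamental polytope.

Taking $\vv v$ to be a unit vector in~(\ref{eqn:constraint}) shows that every $\vv f\in\mc P(A)$ satisfies
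\begin{equation}\label{eqn:cone}
f_x\le\sum_{y\ne x}a_yf_y\qquad\text{for every row $\vv a$ with $a_x=1$.}
\end{equation}
Hence the support of a point of $\mc P(H)$ is a stopping set. Conversely, one half of the indicator vector of a stopping set lies in $\mc P(H)$.

\begin{lemma}\label{lemma:face}
Deleting the columns of $A$ indexed by $Y$ replaces $\mc P(A)$ by its face $\{\vv f\in\mc P(A):f_y=0\text{ for all }y\in Y\}$, with those coordinates omitted. In particular, shortening preserves $\frac1q$-integrality.
\end{lemma}

\begin{proof}
Suppose that $\vv f$ vanishes on $Y$. If $v_y=1$ and $a_y>0$ for some $y\in Y$, then~(\ref{eqn:constraint}) holds automatically. The remaining constraints are those of the smaller matrix.
\end{proof}

\section{Powers of Two Force Logarithmic Distance at Positive Rate}\label{sec:dyadic}

This section proves~(\ref{eqn:bound}). We count $1=2^0$ as a power of two.

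\subsection{A Technical Lemma on Projections}

The polytopes of Definition~\ref{defn:polytope} are closed under one step of Fourier--Motzkin elimination, provided that the eliminated column contains an entry equal to $1$. The important point is that the same step also punctures the code.

\begin{lemma}\label{lemma:projection}
Let $A$ be a matrix of nonnegative integers, let $x\in X$, and suppose that the set $\mc B$ of rows $\vv b$ with $b_x=1$ is nonempty. Put $X'=X\setminus\{x\}$, and write $\vv a'$ for the restriction of a vector $\vv a$ to $X'$. Let $A'$ be the matrix whose rows are
\[
\vv a'+a_x\vv b'\qquad(\vv a\text{ a row of }A,\ \vv b\in\mc B).
\]
Then $C(A')$ and $\mc P(A')$ are the projections of $C(A)$ and $\mc P(A)$ onto $X'$.
\end{lemma}

\begin{proof}
Fix $\vv b\in\mc B$. Each $\vv v'\in\{0,1\}^{X'}$ has a unique extension $\vv v\in\{0,1\}^X$ with $\vv b^T\vv v$ even. The entry of $\vv a+a_x\vv b$ in position $x$ is $2a_x$, so this extension satisfies
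\begin{equation}\label{eqn:parity}
(\vv a'+a_x\vv b')^T\vv v'\equiv\vv a^T\vv v\pmod2
\end{equation}
for every row $\vv a$. A member of $C(A)$ is the extension of its own restriction, whichever $\vv b$ is used. The assertion about codes now follows from~(\ref{eqn:parity}).

Next let $\vv f\in\mc P(A)$, and suppose that $(\vv a'+a_x\vv b')^T\vv v'$ is odd. Extend $\vv v'$ as above. By~(\ref{eqn:parity}), constraint~(\ref{eqn:constraint}) applies to $\vv a$ and $\vv v$. It also applies to $\vv b$ and the vector obtained from $\vv v$ by flipping $v_x$, where it reads
\[
|f_x-v_x|\le\sum_{y\in X'}b_y|f_y-v_y|.
\]
Combining the two inequalities gives $\sum_{y\in X'}(a_y+a_xb_y)|f_y-v_y|\ge1$. Thus $\vv f'\in\mc P(A')$.

It remains to lift a given $\vv g\in\mc P(A')$. For a row $\vv a$ of $A$ and $i\in\{0,1\}$, define
\[
D_{\vv a}^i=\min\Big\{\sum_{y\in X'}a_y|g_y-u_y|\;:\;\vv u\in\{0,1\}^{X'},\ (\vv a')^T\vv u\equiv i\pmod 2\Big\},
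\]
with $\min\emptyset=\infty$. Assigning the value $\tau\in[0,1]$ to coordinate $x$ extends $\vv g$ to a point of $\mc P(A)$ if and only if
\begin{equation}\label{eqn:lift}
D_{\vv a}^i+a_x|\tau-j|\ge1
\end{equation}
for all rows $\vv a$ and all $i,j\in\{0,1\}$ with $i+a_xj$ odd. If $a_x=0$, then $\vv a'$ is a row of $A'$ and~(\ref{eqn:lift}) holds. For $a_x\ge1$ we claim that
\begin{equation}\label{eqn:pair}
D_{\vv a}^i+a_xD_{\vv b}^j\ge1\qquad\text{whenever $\vv b\in\mc B$ and $i+a_xj$ is odd.}
\end{equation}
We may assume that both minima are finite, attained at $\vv u$ and $\tilde{\vv u}$ respectively. If $u_y\ne\tilde u_y$ for some $y$ with $a_y,b_y>0$, then coordinate $y$ alone contributes at least $g_y+(1-g_y)=1$. Otherwise a single vector agrees with $\vv u$ on $\supp(\vv a')$ and with $\tilde{\vv u}$ on $\supp(\vv b')$. Its inner product with $\vv a'+a_x\vv b'$ is odd, and~(\ref{eqn:pair}) is the corresponding constraint of $\mc P(A')$. This proves the claim.

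Set
\[
\alpha=\max\Big\{0,\ \max_{\vv b\in\mc B}(1-D_{\vv b}^1)\Big\},\qquad
\beta=\min\Big\{1,\ \min_{\vv b\in\mc B}D_{\vv b}^0\Big\}.
\]
Inequality~(\ref{eqn:pair}) with $\vv a\in\mc B$ and $(i,j)=(1,0)$ shows that $\alpha\le\beta$. Every $\tau\in[\alpha,\beta]$ satisfies~(\ref{eqn:lift}) for the rows in $\mc B$. Choose $\tau$ to be the point of $[\alpha,\beta]$ nearest to $\frac12$, and consider a row with $a_x\ge2$. If $|\tau-j|\ge\frac12$, then~(\ref{eqn:lift}) is immediate. Otherwise either $j=0$ and $\tau=\beta<\frac12$, or $j=1$ and $\tau=\alpha>\frac12$. In both cases $|\tau-j|=D_{\vv b}^j$ for some $\vv b\in\mc B$, and~(\ref{eqn:lift}) follows from~(\ref{eqn:pair}).
\end{proof}

\begin{prop}\label{prop:odd}
Let $A$ be a matrix of nonnegative integers with $C(A)=\{\vv 0\}$ and $\mc P(A)\ne\{\vv 0\}$. Then some extreme point of $\mc P(A)$ has a coordinate equal to $1-\frac1m$ for an odd integer $m\ge3$.
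\end{prop}

\begin{proof}
We use induction on $|X|$, the case $X=\emptyset$ being vacuous. Pick $x\in X$.

Suppose first that column $x$ has no entry equal to $1$. It has an odd entry, since the unit vector at $x$ is not in $C(A)$. Let $m\ge3$ be its least odd entry. The polytope of this single column is the interval $[0,1-\frac1m]$. By Lemma~\ref{lemma:face}, the interval is a face of $\mc P(A)$, and its right endpoint is the desired extreme point.

Otherwise let $A'$ be as in Lemma~\ref{lemma:projection}. Then $C(A')=\{\vv 0\}$. By~(\ref{eqn:cone}), a nonzero point of $\mc P(A)$ has a nonzero projection, so $\mc P(A')\ne\{\vv 0\}$. Induction gives a suitable extreme point of $\mc P(A')$, and this point is the projection of an extreme point of $\mc P(A)$.
\end{proof}

\begin{corollary}\label{cor:support}
Let $q$ be a power of two, and let $C$ be a $\frac1q$-integral code. Then every nonempty stopping set contains the support of a nonzero codeword. In particular, so does the support of every nonzero LP pseudocodeword.
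\end{corollary}

\begin{proof}
Shorten $C$ at all coordinates outside the stopping set. The resulting code is $\frac1q$-integral, and its polytope contains $(\frac12,\dots,\frac12)$. If it had no nonzero codeword, Proposition~\ref{prop:odd} would give $1-\frac1m\in\frac1q\Z$ for an odd $m\ge3$. This is impossible.
\end{proof}

\subsection{An Excluded Submatrix}

The next lemma holds for every $q$. It is an approximate analogue of Lehman's width--length inequality~\cite{Lehman}.

\begin{lemma}\label{lemma:width}
Let $C$ be a $\frac1q$-integral code, let $x_0\in X$, let $\vv w,\boldsymbol\ell\in\R^X$ be nonnegative, and let $D,L\ge0$. Suppose that $w(\supp(\vomega))\ge D$ for every nonzero LP pseudocodeword $\vomega$, and that $\ell(J)\ge L$ for every recovery set $J$ for $x_0$. Then
\[
DL\le q\sum_{x\in X}w_x\ell_x.
\]
\end{lemma}

\begin{proof}
Let $\rho_x$ be the minimum of $\ell(J)$ over the recovery sets $J$ for $x$. Then $\rho_x\le\ell_x$ and $\rho_{x_0}\ge L$. If a row $h$ of $H$ contains $x$, and we choose one recovery set for each $y\in h\setminus\{x\}$, then the symmetric difference of these sets is a recovery set for $x$. Therefore
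\begin{equation}\label{eqn:rho}
\rho_x\le\sum_{y\in h\setminus\{x\}}\rho_y.
\end{equation}
Choose $\varepsilon>0$ so that all entries of $\vv f=\varepsilon\boldsymbol\rho$ are at most $\frac12$. If $\vv v$ has a single one in $h$, then constraint~(\ref{eqn:constraint}) follows from~(\ref{eqn:rho}). If it has at least three, the left side of~(\ref{eqn:constraint}) is at least $\frac32$. Hence $\vv f\in\mc P(H)$.

Write $\vv f$ as a convex combination of LP pseudocodewords, and let $\Lambda$ be the total coefficient of the nonzero ones. Their coordinates are at most $1$, so $\Lambda\ge f_{x_0}\ge\varepsilon L$. Their nonzero coordinates are at least $\frac1q$, so
\[
\varepsilon\sum_xw_x\ell_x\ \ge\ \vv w^T\vv f\ \ge\ \frac{\Lambda D}{q}\ \ge\ \frac{\varepsilon LD}{q}.\qedhere
\]
\end{proof}

For the rest of this section, $q$ is a power of two and $r=50q$.

\begin{lemma}\label{lemma:excluded}
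There is an $r\times r$ binary matrix $M$, with distinct rows and distinct columns, that has the following property. If $[\,I\mid G\,]$ generates a $\frac1q$-integral code for some ordering of the coordinates, then no submatrix of $G$ equals $M$, even after permuting rows and columns.
\end{lemma}

\begin{proof}
Let $K$ be the code of length $2r$ generated by $[\,I\mid M\,]$. We choose $M$ so that both $K$ and $K^\perp$ have minimum distance greater than $10q$. To see that this is possible, take $M$ uniformly at random. A given nonzero vector lies in $K$ with probability at most $2^{-r}$, and the same holds for $K^\perp$. The number of vectors of weight at most $10q=2r/10$ is at most $2^{2rh_2(1/10)}<2^{0.94r}$, where $h_2$ is the binary entropy function. The probability of failure is thus less than $2\cdot2^{-0.06r}<1$. Since $K$ and $K^\perp$ have no words of weight two, $M$ has distinct rows and distinct columns.

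Suppose that $M$ occurs in $G$. Shorten the code at those columns of $I$ whose ones lie outside the $r$ selected rows. The resulting code $C'$ is $\frac1q$-integral and is generated by the selected rows. Let $W$ consist of the $r$ remaining columns of $I$ and the $r$ selected columns of $G$. Restriction to $W$ maps $C'$ bijectively onto a copy of $K$.

Fix $x_0\in W$, and define
\[
(w_x,\ell_x)=\begin{cases}(1,1)&\text{if }x\in W\setminus\{x_0\},\\ (0,10q)&\text{for all other coordinates of $C'$.}\end{cases}
\]
Every nonzero word of $C'$ has at least $10q$ ones in $W\setminus\{x_0\}$. By Corollary~\ref{cor:support}, we may take $D=10q$ in Lemma~\ref{lemma:width}. If a recovery set $J$ for $x_0$ lies in $W\setminus\{x_0\}$, then $J\cup\{x_0\}$ is the support of a word of $K^\perp$, and so $|J|\ge10q$. Every other recovery set contains a coordinate with $\ell_x=10q$. We may therefore take $L=10q$. Lemma~\ref{lemma:width} now gives
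\[
100q^2\le q(2r-1)=100q^2-q,
\]
a contradiction.
\end{proof}

\subsection{A Proof of Theorem~\ref{thm:dyadic}}

What remains is to count. The first bound, obtained in the manner of~\cite{DHKMU}, already shows that $\frac1q$-integral codes are not asymptotically good.

\begin{lemma}\label{lemma:poly}
Let $C$ be a $\frac1q$-integral $[n,k,d]$ code. Then $k\le(12n/d)^r$, and a generator matrix of $C$ has at most $(k+1)^r$ distinct columns.
\end{lemma}

\begin{proof}
The number of distinct columns does not depend on the generator matrix, so we use one of the form $[\,I\mid G\,]$. Suppose that its rows shatter a set of $r$ coordinates. None of these belongs to $I$, whose columns have only a single one. The $r$ distinct rows of $M$ then occur as restrictions of rows of $G$, contrary to Lemma~\ref{lemma:excluded}. The rows of $[\,I\mid G\,]$ are $k$ codewords at mutual distance at least $d$, so Theorem~\ref{thm:vc}(b) gives the first assertion.

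Because $M$ has distinct columns, the columns of $G$ likewise shatter no set of $r$ row indices. By Theorem~\ref{thm:vc}(a), the matrix $[\,I\mid G\,]$ has at most $k+(k+1)^{r-1}\le(k+1)^r$ distinct columns.
\end{proof}

To improve the dependence on $n/d$, we bound the number of words of nearly minimum weight. Polynomial bounds of this kind are known for the codes of regular matroids; see~\cite{GV,CCZ,Streit}. Fix a positive integer $m$, depending only on $q$, such that
\begin{equation}\label{eqn:m}
2^m-1>\big((24m)^r+1\big)^r,
\end{equation}
and put $z=2^m$.

\begin{lemma}\label{lemma:count}
Let $C$ be a $\frac1q$-integral code of length $n$ whose nonzero words have weight at least $\delta$, where $\delta$ is an integer with $1\le\delta\le n$. Then $C$ has at most $(12n/\delta)^z$ words of weight at most $2\delta$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:vc}(b), it suffices to show that these words shatter no set of $z$ coordinates. Suppose that they shatter such a set $Z$, and label its elements bijectively by $\{0,1\}^m$. For $1\le i\le m$, choose a codeword $\vv c_i$ of weight at most $2\delta$ whose value at each element of $Z$ is the $i$th bit of the label.

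Let $U$ be the union of the supports of $\vv c_1,\dots,\vv c_m$, and shorten $C$ at $X\setminus U$. We obtain a nonzero $\frac1q$-integral code of length at most $2m\delta$ and minimum distance at least $\delta$. By Lemma~\ref{lemma:poly}, its dimension is at most $(24m)^r$, and its generator matrix has at most $((24m)^r+1)^r$ distinct columns. On the other hand, the $2^m-1$ elements of $Z$ with nonzero labels lie in $U$, and any two of them are distinguished by some $\vv c_i$. This contradicts~(\ref{eqn:m}).
\end{proof}

We finish by removing light words in rounds that double the minimum weight, a device used for cycles in graphs by Fenner, Gurjar, and Thierauf~\cite{FGT}.

\begin{theorem}\label{thm:dyadic}
For each power of two $q$ there is a constant $c_q$ such that every $\frac1q$-integral $[n,k,d]$ code satisfies
\[
k\le c_q\,\frac nd\,\ln\frac{12n}{d}.
\]
In particular, if $k\ge Rn$ with $R>0$, then $d\le(c_q/R)\ln(12n)$.
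\end{theorem}

\begin{proof}
Put $t_i=n/(2^id)$. Starting from the given code $C_0$, we construct successive shortenings $C_i$ whose nonzero words have weight at least $2^id$.

Suppose that $C_i$ is nonzero, so that $t_i\ge1$. By Lemma~\ref{lemma:count}, it has at most $(12t_i)^z$ nonzero words of weight at most $2^{i+1}d$. A uniformly random coordinate of $C_i$ lies in the support of any one of them with probability at least $1/t_i$. Draw
\[
N_i=\lfloor zt_i\ln(12t_i)\rfloor+1\le2zt_i\ln(12t_0)
\]
coordinates independently. The expected number of these words that vanish on all the drawn coordinates is at most $(12t_i)^z\exp(-N_i/t_i)<1$. Hence some set of at most $N_i$ coordinates meets all of their supports. Shorten at this set to obtain $C_{i+1}$.

The process ends with the zero code. Therefore
\[
k\le\sum_iN_i\le2z\ln(12t_0)\sum_{i\ge0}t_i=4zt_0\ln(12t_0),
\]
and we may take $c_q=4z$.
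\end{proof}

\begin{remark}
For $q\ge2$, the order of growth in Theorem~\ref{thm:dyadic} is best possible at every rate $R\in(0,1)$. For each fixed $\Delta\ge3$ there are arbitrarily large $\Delta$-regular graphs whose girth is at least a constant times the logarithm of their size~\cite{ES}. Their cycle codes have rate at least $1-2/\Delta$ and minimum distance $\Omega(\log n)$, and they are half-integral by~\cite{Axvig}.
\end{remark}

\section{Odd Denominators Permit Good Codes}\label{sec:odd}

Proposition~\ref{prop:odd} suggests where to look for good $\frac13$-integral codes: among matrices with many stopping sets that contain no nonzero codeword. We create such sets by repeating each coordinate an odd number of times.

\subsection{A Technical Lemma on Violated Rows}

Let $B$ be a $0/1$ matrix and $\vv v$ a binary vector. A row is \emph{violated} by $\vv v$ if it contains an odd number of ones of $\vv v$. Let $B_{\vv v}$ be the submatrix formed by those violated rows that properly contain no other violated row.

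\begin{lemma}\label{lemma:violated}
Let $p\ge3$ be odd, and suppose that $B_{\vv v}$ is totally unimodular for every binary vector $\vv v$. Then all coordinates of all extreme points of $\mc P(pB)$ lie in $\{0,\frac1p,1-\frac1p,1\}$.
\end{lemma}

\begin{proof}
Let $\vomega$ be an extreme point, and let $\vv v$ be a nearest binary vector. We make the affine change of coordinates $\eta_x=|f_x-v_x|$ on the cube. It sends $\vomega$ to a point $\boldsymbol\eta^*$ whose entries are at most $\frac12$. Since $p$ is odd, $\boldsymbol\eta^*$ belongs to
\[
\mc Q=\Big\{\boldsymbol\eta\ge\vv 0:\ \eta(h)\ge\tfrac1p\text{ for every row $h$ violated by }\vv v\Big\}.
\]

Consider the constraints of $\mc P(pB)$ that are active at $\vomega$. The constraints $\eta_x\le1$ are inactive. Those coming from a row $h$ have the form $p\sum_{x\in h}|f_x-u_x|\ge1$, where $\vv u$ violates $h$. If $\vv u$ differs from $\vv v$ somewhere on $h$, then the left side is at least $p/2>1$ at $\vomega$. Otherwise the constraint is one of those defining $\mc Q$. So every active constraint is a constraint of $\mc Q$, and $\boldsymbol\eta^*$ is an extreme point of $\mc Q$.

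A violated row that properly contains another is redundant in the definition of $\mc Q$. Thus $p\mc Q=\{\vv y\ge\vv 0:B_{\vv v}\vv y\ge\vv 1\}$, and $p\boldsymbol\eta^*$ is integral by Theorem~\ref{thm:tu}(a). A coordinate with $\eta_x^*>\frac1p$ would appear in no active constraint of $\mc Q$, which is impossible at an extreme point. Hence each $\eta^*_x$ is $0$ or $\frac1p$.
\end{proof}

\subsection{A Proof of Theorem~\ref{thm:main}}

We give each occurrence of a variable its own copy, as in Forney's normal realizations~\cite{Forney}. Half of the equalities between the copies are then imposed by nested rows, of which at most one can appear in $B_{\vv v}$.

Let $C$ be a code with parity-check matrix $H$, and let $\gamma_x$ be the weight of column $x$. Replace $x$ by the coordinates
\[
(x,1),\ (x,2),\ \dots,\ (x,2\gamma_x+1).
\]
List the rows of $H$ containing $x$ in any order, and assign $(x,2i)$ to the $i$th of them. Let $B$ have the following rows:
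\begin{itemize}
\item for each row of $H$, a \emph{check row} consisting of the coordinates assigned to it;
\item for each $x$ and $1\le i\le\gamma_x$, a \emph{prefix row} $\{(x,1),(x,2),\dots,(x,2i)\}$;
\item for each $x$ and $1\le i\le\gamma_x$, a \emph{link row} $\{(x,2i),(x,2i+1)\}$.
\end{itemize}

\begin{lemma}\label{lemma:B}
The code $C(B)$ is obtained from $C$ by repeating each coordinate $x$ exactly $2\gamma_x+1$ times. For every binary vector $\vv v$, the matrix $B_{\vv v}$ is totally unimodular.
\end{lemma}

\begin{proof}
Taken together, the prefix rows say that a codeword has equal entries at $(x,2i-1)$ and $(x,2i)$ for each $i$. The link rows say the same of $(x,2i)$ and $(x,2i+1)$. So all copies of $x$ agree, and the check rows then impose the checks of $H$.

Now fix $\vv v$. The check rows are pairwise disjoint. The prefix rows for a given $x$ are strictly nested, so at most one of them is in $B_{\vv v}$, and the prefix rows of $B_{\vv v}$ are therefore pairwise disjoint as well. By Theorem~\ref{thm:tu}(b), the check rows and prefix rows of $B_{\vv v}$ form a totally unimodular matrix.

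Suppose that the link row $\{(x,2i),(x,2i+1)\}$ is in $B_{\vv v}$. The coordinate $(x,2i+1)$ lies in no check row and in no other link row. A prefix row containing it properly contains the violated link row, and hence is not in $B_{\vv v}$. Thus $(x,2i+1)$ indexes a unit column of $B_{\vv v}$. Once these columns are deleted, every link row of $B_{\vv v}$ is a unit row. It follows that $B_{\vv v}$ arises from a totally unimodular matrix by appending unit rows and then unit columns, and Theorem~\ref{thm:tu}(c) applies.
\end{proof}

\begin{theorem}\label{thm:odd}
Let $p\ge3$ be odd. Let $C$ be a code whose parity-check matrix has column weights $\gamma_x\le\gamma$ and row weights at most $\sigma$, where $\gamma\ge1$. Repeat each coordinate $x$ exactly $p(2\gamma_x+1)$ times. The resulting code has a $0/1$ parity-check matrix $\widehat H$ such that
\begin{enumerate}[(a)]
\item every coordinate of every LP pseudocodeword lies in $\{0,\frac1p,1-\frac1p,1\}$, and
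\item the column weights are at most $\gamma+4$ and the row weights are at most $p\max\{\sigma,2\gamma\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace each column of $B$ by $p$ identical columns. For each such group, add $p-1$ rows of weight two joining consecutive members. Call the result $\widehat H$. A column of $B$ meets at most $\gamma$ prefix rows, one link row, and one check row, so (b) holds. Since $p$ is odd, $C(\widehat H)$ is $C(B)$ with each coordinate repeated $p$ times, which is the required code.

The rows of weight two just added constrain a point of the cube exactly to be constant on each group. For such a point, consider constraint~(\ref{eqn:constraint}) for one of the other rows. If $\vv v$ is not constant on some group contained in that row, two coordinates of the group already contribute $1$, and the constraint holds automatically. The remaining constraints are those of $\mc P(pB)$. Hence $\mc P(\widehat H)$ is $\mc P(pB)$ with each coordinate repeated $p$ times, and (a) follows from Lemmas~\ref{lemma:violated} and~\ref{lemma:B}.
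\end{proof}

Combining the two sections gives the main result.

\begin{theorem}\label{thm:main}
For a positive integer $q$, the following are equivalent:
\begin{enumerate}[(a)]
\item there is an asymptotically good sequence of $\frac1q$-integral codes;
\item there is an asymptotically good sequence of $\frac1q$-integral LDPC codes;
\item $q$ is not a power of two.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem~\ref{thm:dyadic}. Assume (c), and let $p\ge3$ be an odd divisor of $q$. Gallager~\cite{Gallager} showed that there is an asymptotically good sequence of codes with all column weights $3$ and all row weights $6$. These codes have rate at least $\frac12$. Theorem~\ref{thm:odd} repeats every coordinate $7p$ times. It therefore yields $\frac1p$-integral LDPC codes of rate at least $1/(14p)$ with the same relative distance as before. They are $\frac1q$-integral because $p$ divides $q$.
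\end{proof}

For $p=3$, the codes just constructed have rate at least $\frac1{42}$, column weights at most $7$, and row weights at most $18$.

\subsection{A Bound on the Stopping Distance}

Each group of $p$ columns of $\widehat H$ is a stopping set. Stopping sets limit the LP decoder on the binary symmetric channel. If the zero word is sent and exactly the bits of a nonempty stopping set are flipped, then half the indicator vector of that set has negative cost, and decoding fails. Our last result shows that, at positive rate and with $q$ fixed, no other construction can avoid stopping sets of size $o(n)$. It combines Lemma~\ref{lemma:width} with the sampling argument of Katz and Trevisan~\cite{KT}.

\begin{prop}\label{prop:stopping}
Let $q$ be any positive integer. Let $C$ be a $\frac1q$-integral code of length $n$, dimension $k\ge1$, and stopping distance $s$, and put $\nu=\lceil2qn/s\rceil$. Then
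\[
k\le5n^{1-1/\nu}.
\]
In particular, if $q$ is fixed and the rate is bounded away from zero, then $s=o(n)$.
\end{prop}

\begin{proof}
Fix an information set, that is, a set of $k$ coordinates that are linearly independent as functions on $C$. Let $x_0$ be one of them; its recovery sets are nonempty. Take a maximal family of pairwise disjoint recovery sets for $x_0$, each of size at most $\nu$. Let $\mu$ be their number and $Y$ their union. Every recovery set for $x_0$ either meets $Y$ or has more than $\nu$ elements. Apply Lemma~\ref{lemma:width} with $\vv w=\vv 1$, $D=s$, $L=1$, and with $\boldsymbol\ell$ equal to $1$ on $Y$ and to $1/\nu$ elsewhere. We obtain
\[
s\le q\Big(\nu\mu+\frac n\nu\Big)\le q\nu\mu+\frac s2,
\]
and so $\mu\ge s/(2q\nu)\ge n/\nu^2$.

Put $\theta=(\nu^2/n)^{1/\nu}$. We claim that $k\le2\theta n$. This is clear if $\theta\ge1$. Otherwise form $S\subseteq X$ by including each coordinate independently with probability $\theta$. The probability that $S$ contains no recovery set for $x_0$ is at most $(1-\theta^\nu)^\mu\le1/e<\frac12$. Thus the expected number of coordinates of the information set having a recovery set in $S$ is at least $k/2$. By linear independence, this number never exceeds $|S|$, whose expectation is $\theta n$. This proves the claim. Finally, $2\theta n=2\nu^{2/\nu}n^{1-1/\nu}\le5n^{1-1/\nu}$.
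\end{proof}

Feldman, Malkin, Servedio, Stein, and Wainwright~\cite{FMSSW} gave codes of positive rate on which LP decoding corrects a constant fraction of worst-case errors. By Proposition~\ref{prop:stopping}, the LP pseudocodewords of every family with this property have unbounded denominators.

\section{Conclusion}\label{sec:conclusion}

Asymptotically good $\frac1q$-integral codes exist precisely when $q$ has an odd prime factor, and in that case they can be taken to be LDPC codes. When $q$ is a fixed power of two, the minimum distance at positive rate is at most logarithmic in the length. In particular, the half-integrality theorem of~\cite{Axvig} cannot be extended to any family of positive rate whose minimum distance grows faster than $\log n$.

Three questions remain. First, our proof gives only $c_q=2^{O(q^2\log 2q)}$. We do not know whether $c_q$ can be chosen independently of $q$, which would exclude good codes whose denominators are unbounded powers of two. Second, Theorem~\ref{thm:dyadic} bounds the parameters of half-integral codes but does not classify them. Third, Proposition~\ref{prop:stopping} may be far from sharp, and it would be interesting to know whether the stopping distance at positive rate is $O(\log n)$ for every fixed $q$.

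\end{document}
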